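# POWERS OF A NONEXPANSIVE MAPPING CAN DESTROY THE UNIFORM RATE OF AN ITERATIVE SCHEME FOR THREE CLASSES OF NONLINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ezeora and Bazuaye extended an algorithm of Shehu for common solutions of fixed point, equilibrium and variational inequality problems by applying $T^n$ in place of $T$ at the $n$th step. We ask what this change does to the residual of the $n$th iterate. Suppose that the damping parameters $\alpha_n$ and the relaxation parameters $\beta_n$ have bounded variation and that $\alpha_n=o(n^{-1/2})$. We prove that the worst-case residual over normalized data then stays bounded away from zero, for all admissible step sizes, including constant ones. One affine isometry and one orthogonal projection in dimension $O(\log n)$ suffice. In contrast, for nonincreasing $\alpha_n=O(1/n)$ and step sizes with increments $O(1/n)$, the residual in Shehu's scheme is uniformly $O(n^{-1/4})$. The same bound holds for asymptotically nonexpansive mappings with a given bound on $\sum(k_n^2-1)$, if $T^n$ is replaced by the mean of $T^n,\dots,T^{2n}$.

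## INTRODUCTION

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:K\to H$ is *$\mu$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2\qquad\forall x,y\in K.$$
A mapping $T:K\to K$ is *asymptotically nonexpansive* (Goebel and Kirk, 1972) if $T^n$ is $k_n$-Lipschitzian with $1\le k_n\to1$. It is *nonexpansive* if one can take $k_n\equiv1$. Its set of fixed points is $F(T)$.

We write $VI(K,A)$ for the set of $x\in K$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in K$. Let $\psi:K\to H$ be $\nu$-inverse strongly monotone, and let $\varphi:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $F:K\times K\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. The solution set $GMEP$ of the generalized mixed equilibrium problem consists of the $x\in K$ with
$$F(x,y)+\varphi(y)-\varphi(x)+\langle\psi x,y-x\rangle\ge0\qquad\forall y\in K.$$
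We assume that for all $x\in H$ and $r>0$ there is a point $z=T_rx\in K$, necessarily unique, such that
$$F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in K.\tag{1.1}$$
This is the role of conditions (A1)–(A4), (B1) and (B2) in Ezeora and Bazuaye (2019). Our examples satisfy (A1)–(A4) and (B2).

To approximate a point of $\Omega:=F(T)\cap VI(K,A)\cap GMEP$, take $x_1\in K$ and put
$$\begin{cases}y_n=P_K[(1-\alpha_n)x_n],\\ u_n=T_{r_n}(y_n-r_n\psi y_n),\\ v_n=P_K(u_n-s_nAu_n),\\ x_{n+1}=(1-\beta_n)x_n+\beta_nW_nv_n.\end{cases}\tag{1.2}$$
Throughout, $\alpha_n\in[0,1]$ and
$$0<\beta_-\le\beta_n\le\beta_+<1,\qquad 0<r_-\le r_n\le r_+<2\nu,\qquad 0<s_-\le s_n\le s_+<2\mu.$$
We compare three choices of $W_n$:
$$\text{(S)}\ \ W_n=T\ \text{ with $T$ nonexpansive},\qquad \text{(P)}\ \ W_n=T^n,\qquad \text{(M)}\ \ W_n=\frac1{n+1}\sum_{m=n}^{2n}T^m.$$
Shehu (2012) studied (S), under stronger assumptions on $A$. The use of powers goes back to Schu (1991), and for (P) the following is stated.

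**Theorem EB** (Ezeora and Bazuaye, 2019). *Let $\Omega\ne\emptyset$, $\sum(k_n^2-1)<\infty$, $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$ and $|r_{n+1}-r_n|\to0$. Then the sequence (1.2) with choice (P) converges strongly to a point of $\Omega$.*

Its proof estimates $\|x_{n+1}-x_n\|$ with the exponent of $T$ held fixed. This raises the question of whether a moving exponent really behaves like a fixed one. To make the question precise, put $U_r=T_r(I-r\psi)$ and $V_s=P_K(I-sA)$, and define the *residual*
$$\rho(x)=\|x-Tx\|+\|x-U_{r_-}x\|+\|x-V_{s_-}x\|,$$
which vanishes exactly on $\Omega$. Call the data a *$\Gamma$-instance* if $\sum(k_n^2-1)\le\Gamma$, $\|x_1\|\le1$, and $\Omega$ contains a point of norm at most $1$. In a $0$-instance, $T$ is nonexpansive.

**Question.** Does $\rho(x_n)$ tend to zero at a rate that is independent of the instance?

Such rates are known for related schemes with fixed mappings. Cheval, Kohlenbach and Leuştean (2023) obtained $O(1/n)$ for the Tikhonov–Mann iteration. Leuştean and Pinto (2023) obtained $O(n^{-1/2})$ for the two residuals of the alternating Halpern–Mann iteration. For varying mappings, Boţ and Meier (2021) require the changes of the mappings along the orbit to be summable, and the rates of Cheval (2023) depend on a Cauchy modulus for that series. No such modulus is given for powers. For Schu's iteration, Kohlenbach and Leuştean (2010) bound the time at which a stretch of small residuals first appears, which does not exclude large residuals later.

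In this paper we show that the answer for (P) is negative whenever $(\alpha_n)$ and $(\beta_n)$ have bounded variation and $\alpha_n=o(n^{-1/2})$ (Theorem 3.1). All the mappings in our examples are nonexpansive, and the step sizes may be constant. For (S) and (M) the answer is positive under the parameter conditions of Theorem 3.3. The prototype parameters of Ezeora and Bazuaye satisfy the hypotheses of both theorems. To our knowledge, this effect of the powers has not been observed before. None of our proofs uses Theorem EB.

The counterexample borrows three ideas: the product space of Pierra (1984), the transport of a null vector along a chain, known in quantum optics as multilevel adiabatic passage (Shore et al., 1991), and a first-order corrector as in the adiabatic theorem (Kato, 1950). The work lies in making the transport survive the dissipation in (1.2) over an unbounded number of time scales. Means of powers are classical in convergence theorems; see Shimizu and Takahashi (1996).

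## Preliminaries

Unless stated otherwise, the constants in $\lesssim$ depend only on $\mu$, $\nu$, $\Gamma$ and the parameter sequences. The first lemma is standard.

**Lemma 2.1.** *For $x,x'\in K$ and $r,r'>0$,*
$$\|U_rx-U_rx'\|^2\le\|x-x'\|^2-\Big(1-\frac r{2\nu}\Big)\|(x-U_rx)-(x'-U_rx')\|^2,$$
$$\|U_rx-U_{r'}x\|\le|1-r'/r|\,\|x-U_rx\|.$$
*The same holds for $V_s$, with $\mu$ in place of $\nu$.*

**Proof.** Let $z=U_rx$ and $z'=U_{r'}x'$. Adding the two inequalities (1.1) gives
$$\Big\langle\frac{x-z}r-\frac{x'-z'}{r'}-(\psi x-\psi x'),\,z-z'\Big\rangle\ge0.$$
For $x=x'$ this yields the second claim. For $r=r'$, put $q=(x-z)-(x'-z')$ and $w=\psi x-\psi x'$. Then
$$\|z-z'\|^2\le\|x-x'\|^2-\|q\|^2-2r\nu\|w\|^2+2r\|w\|\|q\|,$$
and the first claim follows on maximizing over $\|w\|$. For $V_s$, take $F=\varphi=0$. ∎

In each of the three cases, $W_n$ is the mean of $T^m$ over a set $I_n$ of exponents. Fix $p\in\Omega$ with $\|p\|\le1$, and put
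$$a_n=\|x_n-p\|^2,\qquad \varepsilon_n=\frac1{|I_n|}\sum_{m\in I_n}(k_m^2-1),$$
$$D_n^2=\|y_n-u_n\|^2+\|u_n-v_n\|^2+\frac1{|I_n|}\sum_{m\in I_n}\|v_n-T^mv_n\|^2.$$
We always have $\sum\varepsilon_n\le\Gamma$. For (M) this holds because $\sum_{m/2\le n\le m}(n+1)^{-1}\le1$. For (S) and (M) we also have $\varepsilon_n\le\Gamma/n$.

**Lemma 2.2.** *There are constants $\gamma,C>0$ such that, for every $\Gamma$-instance, $a_n\le4e^\Gamma$ and*
$$\gamma D_n^2\le a_n-a_{n+1}+C(\alpha_n+\varepsilon_n),\qquad \|x_n-W_nv_n\|\lesssim D_n+\alpha_n.\tag{2.1}$$
*For (S) and (M), $\rho(x_n)\lesssim D_n+\alpha_n$. For (P), $\rho(x_n)\lesssim D_n+D_{n+1}+\alpha_n+\alpha_{n+1}$. For (M), moreover,*
$$\|v_n-T^mv_n\|\lesssim D_n\qquad(0\le m\le2n+2).\tag{2.2}$$

**Proof.** By convexity, $\|y_n-p\|^2\le(1-\alpha_n)a_n+\alpha_n$. By Lemma 2.1 there is a constant $\gamma'>0$ with
$$\|v_n-p\|^2\le\|y_n-p\|^2-\gamma'\big(\|y_n-u_n\|^2+\|u_n-v_n\|^2\big).$$
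Since $x_{n+1}$ is the mean of the points $(1-\beta_n)x_n+\beta_nT^mv_n$,
$$a_{n+1}\le(1-\beta_n)a_n+\beta_n(1+\varepsilon_n)\|v_n-p\|^2-\frac{\beta_n(1-\beta_n)}{|I_n|}\sum_{m\in I_n}\|x_n-T^mv_n\|^2.\tag{2.3}$$
Hence $a_{n+1}\le(1+\varepsilon_n)\max\{a_n,1\}$. It follows that $a_n\le4e^\Gamma$ and $\|x_n-y_n\|\lesssim\alpha_n$. These inequalities and the triangle inequality give (2.1).

Let $L=\sqrt{1+\Gamma}$, and for $x\in K$ let $\omega(m)=\|x-T^mx\|$. Then
$$\omega(i+j)\le\omega(i)+L\omega(j),\qquad \omega(j)\le\omega(i+j)+L\omega(i).\tag{2.4}$$
For (M), take $x=v_n$ and $j\le\lceil n/2\rceil$, and average the second inequality over $n\le i\le2n-j$. This gives $\omega(j)\le2(1+L)D_n$. Every $m\le2n+2$ is a sum of at most six such $j$, so (2.2) follows.

The points $x_n,y_n,u_n,v_n$ are within $O(D_n+\alpha_n)$ of each other. By Lemma 2.1, the last two terms of $\rho(x_n)$ are therefore $O(D_n+\alpha_n)$. For (S) and (M), so is the first. For (P), use (2.4) with $x=x_n$, $i=n$ and $j=1$, together with $\|x_{n+1}-x_n\|\lesssim D_n+\alpha_n$. ∎

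The next lemma shows that errors in dissipated directions need only be square summable.

**Lemma 2.3.** *Let $O_n,O_n'$ be orthogonal operators, let $b_n\in[0,\beta_+]$, and put $M_n=I+\frac{b_n}2(O_n+O_n'-2I)$. Suppose that*
$$M_n\eta_n=\eta_{n+1}+g_n+\tfrac{b_n}2\big[(O_n-I)\zeta_n+(O_n'-I)\zeta_n'\big]\qquad(k\le n<l).$$
*Then*
$$\|M_{l-1}\cdots M_k\eta_k-\eta_l\|\le\sum_n\|g_n\|+\Big(\frac1{1-\beta_+}\sum_n\big(\|\zeta_n\|^2+\|\zeta_n'\|^2\big)\Big)^{1/2}.$$

**Proof.** Let $w_n=M_{n-1}\cdots M_k\eta_k-\eta_n$. Then $w_{n+1}-g_n$ is the mean of $w_n+b_nq$ and $w_n+b_nq'$, where $q=(O_n-I)(w_n+\zeta_n)$ and $q'=(O_n'-I)(w_n+\zeta_n')$. Orthogonality gives $\langle q,w_n+\zeta_n\rangle=-\|q\|^2/2$. Therefore
$$\|w_n+b_nq\|^2=\|w_n\|^2-b_n(1-b_n)\|q\|^2-2b_n\langle q,\zeta_n\rangle\le\|w_n\|^2+\frac{\|\zeta_n\|^2}{1-\beta_+},$$
and likewise for $q'$. Thus
$$\|w_{n+1}\|\le\|g_n\|+\Big(\|w_n\|^2+\frac{\|\zeta_n\|^2+\|\zeta_n'\|^2}{1-\beta_+}\Big)^{1/2}.$$
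The claim follows by induction and Minkowski's inequality. ∎

**Lemma 2.4** (Goebel and Kirk, 1972; Chang, Cho and Zhou, 2001). *Let $T:K\to K$ be asymptotically nonexpansive. Then $F(T)$ is closed and convex. If $z_n\rightharpoonup z$ in $K$ and $z_n-Tz_n\to0$, then $Tz=z$.*

**Lemma 2.5** (Xu, 2002). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nq_n+q_n'$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup q_n\le0$, $q_n'\ge0$ and $\sum q_n'<\infty$. Then $a_n\to0$.*

## MAIN RESULTS

**Theorem 3.1.** *Suppose that*

(i) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ *and* $\sum|\beta_{n+1}-\beta_n|<\infty$;

(ii) $\sqrt n\,\alpha_n\to0$.

*Then there is $\delta>0$ such that, for every sufficiently large $n_*$, some $0$-instance gives*
$$\rho(x_{n_*})\ge\delta\quad\text{and}\quad\|u_{n_*}-Tu_{n_*}\|\ge\delta$$
*in the scheme (1.2) with choice (P), whatever the step sizes $r_n$ and $s_n$. In this instance $\dim H=O(\log n_*)$, $K$ is a ball, $T$ is an affine isometry, $A=\psi=0$, $F=0$, and $\varphi$ is the indicator function of a linear subspace.*

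**Proof.** Let $\Lambda\ge15$ be an integer, to be fixed in Step 3, and put $N=n_*+\Lambda^3$. We always take $N$ large in terms of $\Lambda$.

**Step 1. We construct the instance.** Put $\theta_i=2\pi\,16^i/N$, and let $m$ be the largest integer with $\theta_m\le\Lambda^{-5}$. Then $2\le m=O(\log N)$. For $0\le i\le m$ put
$$\Lambda_i=\Lambda\,2^{\min\{i,m-i\}},\qquad c_i=\sqrt{\Lambda_i\theta_i},\qquad \tau_i=\sqrt{\Lambda_i/\theta_i}.$$
Thus $c_i=\theta_i\tau_i<1$, $c_i\tau_i=\Lambda_i$ and $\Lambda^3\le\tau_m<4\Lambda^3$. The ratios $c_{i+1}/c_i$ and $\tau_i/\tau_{i+1}$ lie in $[2,6]$. Since $c_i^2\tau_i=\Lambda_i^{3/2}\theta_i^{1/2}\le\Lambda^{-1}2^{-(m-i)/2}$, we have
$$\sum_i\frac1{c_i\tau_i}\le\frac4\Lambda,\qquad \sum_ic_i^2\tau_i\le\frac4\Lambda.\tag{3.1}$$

Let $E$ have the orthonormal basis $e_0,f_0,e_1,f_1,\dots,e_m,f_m,e_{m+1}$. Define skew-symmetric operators $X$ and $Y$ by $Xe_{m+1}=0$, $Ye_0=0$ and, for $0\le i\le m$,
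$$Xe_i=c_if_i,\quad Xf_i=-c_ie_i,\qquad Ye_{i+1}=\theta_if_i,\quad Yf_i=-\theta_ie_{i+1}.$$
Put $R_0=\exp(X/N)$ and $R_1=\exp Y$. Then $R_0$ rotates each plane $[e_i,f_i]$ by $c_i/N$, and $R_1$ rotates each plane $[e_{i+1},f_i]$ by $\theta_i$. In particular $R_1^N=I$.

Let $H=E\times E$ with $\|(z,z')\|^2=\frac12(\|z\|^2+\|z'\|^2)$. Let $\Delta$ be the diagonal, let $p=-(e_0,e_0)$, and let $K$ be the closed unit ball centred at $p$. Take $x_1=0$, let $\varphi$ be the indicator function of $\Delta$, and put
$$T\big(p+(z,z')\big)=p+(R_0z,R_1z').$$
Then $p\in\Omega$ and $\|p\|=1$. Since $0\in K$ and $p\in\Delta$, we have $y_n=(1-\alpha_n)x_n$ and $v_n=u_n=P_\Delta y_n$.

Write $P_\Delta(x_n-p)=(z_n,z_n)$ and $Q_n=\frac12(R_0^n+R_1^n)$. Then $z_1=e_0$ and
$$z_{n+1}=(1-\beta_n)z_n+\beta_nQ_n\big((1-\alpha_n)z_n+\alpha_ne_0\big)=(1-\alpha_n\beta_n)M_nz_n+\alpha_n\beta_nQ_ne_0,\tag{3.2}$$
where
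$$M_n=I+\frac{b_n}2(R_0^n+R_1^n-2I),\qquad b_n=\frac{\beta_n(1-\alpha_n)}{1-\alpha_n\beta_n}.$$
The sequence $(b_n)$ lies in $[0,\beta_+]$, has bounded variation, and is eventually at least $\beta_-/2$. Put $\Phi(l,k)=M_{l-1}\cdots M_k$, so that $\|\Phi(l,k)\|\le1$.

With $t_n=n/N$ and $\sigma_n=(N-n)/t_n$, the identity $R_1^N=I$ gives
$$R_0^n=\exp(t_nX),\qquad R_1^n=\exp(-t_n\sigma_nY).\tag{3.3}$$
To first order, $M_n-I$ is thus a multiple of $X-\sigma_nY$. We shall show that the iteration follows the null vector of this operator from $e_0$ towards $e_{m+1}$. In Steps 2 and 3, all implied constants are independent of both $\Lambda$ and $N$.

**Step 2. We estimate the null vector and a corrector.** For $\sigma\ge\Lambda^3$, let $\xi(\sigma)=\sum_{i=0}^{m+1}\xi_ie_i$ be the unit vector with positive coordinates such that
$$\xi_{i+1}=(\tau_i/\sigma)\,\xi_i,\qquad\text{equivalently}\qquad \sigma\theta_i\xi_{i+1}=c_i\xi_i.\tag{3.4}$$
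Then $(X-\sigma Y)\xi=0$.

Let $j=j(\sigma)$ be the least index with $\tau_j\le\sigma$, or $j=m$ if there is none. Then $\sigma\ge\tau_j/4$, and $\sigma\le6\tau_j$ when $j\ge1$. Write $[i]=1+|i-j|$. By (3.4),
$$\xi_i\le2^{-k(k-1)/2},\qquad k=|i-j|.\tag{3.5}$$
This decay absorbs every fixed power of $[i]$, as well as the ratios $c_i/c_j$ and $c_j/c_i$, which are at most $6^{|i-j|}$.

Differentiation in $\sigma$ gives $\xi_i'=(\bar\imath-i)\xi_i/\sigma$, where $\bar\imath=\sum_i i\xi_i^2$. By (3.5), $|\bar\imath-j|\lesssim1$ and $|\bar\imath\,'|\lesssim1/\sigma$. Hence
$$|\xi_i'|\lesssim[i]\,\xi_i/\sigma,\qquad |\xi_i''|\lesssim[i]^2\xi_i/\sigma^2.\tag{3.6}$$

Define $\chi(\sigma)=\sum_{i=0}^m\chi_if_i$ by
$$\chi_i=-\frac1{c_i}\sum_{l\le i}\frac{\xi_l}{\xi_i}\,\xi_l'=\frac1{c_i}\sum_{l>i}\frac{\xi_l}{\xi_i}\,\xi_l'.\tag{3.7}$$
The two expressions agree because $\sum_l\xi_l\xi_l'=0$. The $e_i$-coordinate of $(X-\sigma Y)\chi$ is $-c_i\chi_i+\sigma\theta_{i-1}\chi_{i-1}$, with missing terms read as zero. After multiplication by $\xi_i$, it becomes
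$$-c_i\xi_i\chi_i+c_{i-1}\xi_{i-1}\chi_{i-1}=\xi_i\xi_i'.$$
Therefore
$$(X-\sigma Y)\chi=\xi'.\tag{3.8}$$

We claim that
$$\|\chi\|\lesssim\frac1{c_j\sigma}\lesssim\frac1\Lambda,\qquad \|\chi'\|\lesssim\frac1{c_j\sigma^2},\qquad |\chi_i|\lesssim[i]\,\xi_{i+1}.\tag{3.9}$$
Use the first sum in (3.7) when $i<j$, and the second when $i\ge j$. In every term that occurs, $\xi_l/\xi_i\le4$ and $i$ lies between $l$ and $j$. Also $(\xi_l/\xi_i)'=(i-l)\xi_l/(\sigma\xi_i)$. The first two estimates now follow from (3.5) and (3.6).

For the third, note that the $\xi_l$ in the chosen sum decrease geometrically, starting from $\xi_i$ if $i<j$ and from $\xi_{i+1}$ if $i\ge j$. Thus
$$|\chi_i|\lesssim\frac{[i]\,\xi_i}{c_i\sigma}=\frac{[i]\,\xi_{i+1}}{\Lambda_i}\quad(i<j),\qquad |\chi_i|\lesssim\frac{[i]\,\xi_{i+1}^2}{c_i\sigma\xi_i}=\frac{[i]\,\xi_{i+1}}{\Lambda_i}\Big(\frac{\tau_i}\sigma\Big)^2\quad(i\ge j).$$
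Since $\tau_i\le4\sigma$ for $i\ge j$, this proves (3.9).

**Step 3. We show that the last steps carry $e_0$ towards $e_{m+1}$.** Put
$$n_1=N-\lfloor N/\Lambda^2\rfloor,\qquad n_2=N-\lceil\Lambda\tau_0\rceil.$$
Since $\tau_0=(\Lambda N/2\pi)^{1/2}$, we have $n_1<n_2<n_*$. For $n_1\le n\le n_*$,
$$t_n\in[\tfrac12,1],\qquad \Lambda^3\le\sigma_n\le\frac{2N}{\Lambda^2},\qquad h_n:=\sigma_n-\sigma_{n+1}=\frac{N^2}{n(n+1)}\in[1,4].$$
On this range define
$$\eta_n=\xi(\sigma_n)+\lambda_n\chi(\sigma_n),\qquad \lambda_n=-\frac{2h_n}{b_nt_n}.$$
The size and total variation of $(\lambda_n)$ are $O(1)$, because $h_n/t_n$ is monotone and bounded. By (3.8),
$$\tfrac12b_nt_n(X-\sigma_nY)\eta_n=-h_n\xi'(\sigma_n).$$
Consequently,
$$M_n\eta_n-\eta_{n+1}=\big[\eta_n-h_n\xi'(\sigma_n)-\eta_{n+1}\big]+\tfrac{b_n}2(R_0^n-I-t_nX)\eta_n+\tfrac{b_n}2(R_1^n-I+t_n\sigma_nY)\eta_n.\tag{3.10}$$
We put the right side in the form required by Lemma 2.3. Below, $j=j(\sigma_n)$.

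*(a) The first bracket.* On $[\sigma_{n+1},\sigma_n]$ the index $j(\sigma)$ changes by at most one. By Taylor's formula, (3.6) and (3.9), the bracket has norm
$$\lesssim\frac1{c_j\sigma_n^2}+\frac{|\lambda_{n+1}-\lambda_n|}\Lambda.$$
The $\sigma_n$ are $1$-separated, and those with a given $j$ are at least $\tau_j/4$. By (3.1), these norms have sum $O(1/\Lambda)$. We include the bracket in $g_n$.

*(b) Small angles.* Identify a plane of rotation with $\mathbb C$. For $|\phi|\le1$,
$$e^{\mathrm i\phi}-1-\mathrm i\phi=(e^{\mathrm i\phi}-1)Z\quad\text{with }|Z|\le|\phi|.$$
The component of $\eta_n$ in $[e_i,f_i]$ is $O(\xi_i+[i]\xi_{i+1})$, and the angle of $R_0^n$ there is at most $c_i$. By (3.5),
$$(R_0^n-I-t_nX)\eta_n=(R_0^n-I)\zeta_n,\qquad \|\zeta_n\|\lesssim c_j.$$
The component of $\eta_n$ in $[e_{i+1},f_i]$ is $O([i]\xi_{i+1})$. In (3.3), the angle of $R_1^n$ there has modulus at most $\sigma_n\theta_i$. By (3.4), the product of these two quantities is $O([i]c_i\xi_i)$. So the planes with $\sigma_n\theta_i\le1$ contribute a vector $(R_1^n-I)\zeta_n'$ with $\|\zeta_n'\|\lesssim c_j$.

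Each value $j\ge1$ occurs for $O(\tau_j)$ indices $n$, and $c_0^2=2\pi\Lambda/N$. Hence
$$\sum_n\big(\|\zeta_n\|^2+\|\zeta_n'\|^2\big)\lesssim c_0^2\frac N{\Lambda^2}+\sum_{j\ge1}c_j^2\tau_j\lesssim\frac1\Lambda.$$

*(c) Large angles.* If $\sigma_n\theta_i>1$, then $i\ge2$, because $\sigma_n\theta_1\le64\pi/\Lambda^2<1$. Since $|e^{\mathrm i\phi}-1-\mathrm i\phi|\le2|\phi|$, this plane contributes a vector of norm
$$\lesssim[i]\,c_i\xi_i=[i]\,\xi_{i-2}\,\frac{c_i\tau_{i-2}\tau_{i-1}}{\sigma_n^2}\lesssim\frac{c_i\tau_i^2}{\sigma_n^2}.$$
The sum over $\sigma_n>1/\theta_i$ is $O(c_i\tau_i^2\theta_i)=O(c_i^2\tau_i)$. By (3.1), the further sum over $i$ is $O(1/\Lambda)$. We include these vectors in $g_n$.

Lemma 2.3 and (3.9) now give
$$\|\Phi(n_*,k)\xi(\sigma_k)-\xi(\sigma_{n_*})\|\lesssim\Lambda^{-1/2}\qquad(n_1\le k\le n_*).$$
If $k\le n_2$, then $\sigma_k\ge\Lambda\tau_0$, so $\|\xi(\sigma_k)-e_0\|\lesssim1/\Lambda$. At $\sigma=\sigma_{n_*}\le1.1\,\tau_m$ we have $\xi_m\le1.1\,\xi_{m+1}$ and $\xi_i\le0.55\,\xi_{i+1}$ for $i<m$. This forces $\xi_{m+1}\ge0.6$. We may therefore fix $\Lambda$, independently of $N$, so that
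$$\langle\Phi(n_*,k)e_0,e_{m+1}\rangle\ge\tfrac12\qquad(n_1\le k\le n_2).\tag{3.11}$$

**Step 4. We show that a fixed fraction of $e_0$ survives until time $n_1$.** From now on, constants may depend on $\Lambda$. In particular $c_0,c_1=O(N^{-1/2})$.

Let $B(t)$ be the restriction of $\exp(tNY)$ to the plane $[e_1,f_0]$. It is the rotation by $2\pi t$. Put
$$w(t)=tc_0\,(I-B(t))^{-1}f_0.$$
The function $t/(1-e^{2\pi\mathrm it})$ extends smoothly to $[0,1-\frac1{2\Lambda^2}]$, so $w$ and $w'$ are $O(N^{-1/2})$ on this interval. For $1\le n\le n_1$ put $\tilde\eta_n=e_0+w(t_n)$. Then
$$(R_1^n-I)\tilde\eta_n=-t_nc_0f_0,$$
$$(R_0^n-I)\tilde\eta_n=t_nc_0f_0-\tfrac12t_n^2c_0^2e_0+t_nXw(t_n)+O(N^{-3/2}).$$
The terms in $f_0$ cancel. The vector $Xw(t_n)$ lies in the span of $e_0$ and $f_1$ and has norm $O(1/N)$. Also $\tilde\eta_{n+1}-\tilde\eta_n=O(N^{-3/2})$. Hence there are real numbers $q_n,q_n'=O(1/N)$ such that
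$$M_n\tilde\eta_n=(1+q_n)\tilde\eta_{n+1}+\tfrac{b_n}2q_n'f_1+O(N^{-3/2})\qquad(1\le n<n_1).$$

On the plane $[e_2,f_1]$, the operator $R_1^n$ is the rotation by $32\pi t_n$. If $|e^{32\pi\mathrm it_n}-1|\ge N^{-1/4}$, then $q_n'f_1=(R_1^n-I)\zeta_n'$ with $\|\zeta_n'\|=O(N^{-3/4})$. Only $O(N^{3/4})$ indices fail this condition, and for these we include the term in $g_n$. Both sums in the conclusion of Lemma 2.3 then contribute $O(N^{-1/4})$.

All products $\pi_{n,k}=\prod_{k\le l<n}(1+q_l)$ lie between two positive constants. Applying Lemma 2.3 to the sequence $\pi_{n,k}\tilde\eta_n$, we obtain, uniformly for $1\le k\le n_1$,
$$\Phi(n_1,k)e_0=\pi_{n_1,k}\,e_0+O(N^{-1/4}).$$
Together with (3.11), this gives a constant $\kappa>0$, independent of $N$, such that
$$\langle\Phi(n_*,k)e_0,e_{m+1}\rangle\ge\kappa\qquad(1\le k\le n_2).\tag{3.12}$$

**Step 5. We bound the residual from below.** By (3.2), $z_{n_*}$ is a convex combination of $\Phi(n_*,1)e_0$ and the vectors $\Phi(n_*,k)Q_{k-1}e_0$ for $2\le k\le n_*$. The weight of the $k$th of these is at most $\alpha_{k-1}$. Since $n_*-n_2=O(\sqrt N)$, condition (ii) shows that the indices $k>n_2$ have total weight $o(1)$. Moreover $\|Q_{k-1}e_0-e_0\|\le c_0=o(1)$. By (3.12),
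$$\langle z_{n_*},e_{m+1}\rangle\ge\kappa-o(1).$$

Now $u_{n_*}=p+(z,z)$ with $z=(1-\alpha_{n_*})z_{n_*}+\alpha_{n_*}e_0$. For large $N$ we have $\langle z,e_{m+1}\rangle\ge\kappa/2$. The operator $R_1$ rotates $[e_{m+1},f_m]$ by $\theta_m\in(\Lambda^{-5}/16,\Lambda^{-5}]$, so
$$\|u_{n_*}-Tu_{n_*}\|\ge\frac{\|z-R_1z\|}{\sqrt2}\ge\frac\kappa{\sqrt2}\sin\frac1{32\Lambda^5}=:3\delta.$$
Finally,
$$\|u_n-Tu_n\|\le\|x_n-Tx_n\|+2\|x_n-u_n\|\le2\rho(x_n)+4\alpha_n.$$
Hence $\rho(x_{n_*})\ge\delta$ for large $n_*$. ∎

**Corollary 3.2.** *Assume (i) and (ii) of Theorem 3.1, and use choice (P).*

(a) *None of $\rho(x_n)$, $\|x_n-Tx_n\|$ and $\|x_{n+1}-x_n\|$ tends to zero uniformly over $0$-instances.*

(b) *For every positive sequence $\omega_n\to0$ there is a single $0$-instance in a separable Hilbert space such that $\limsup\rho(x_n)/\omega_n=\infty$.*

**Proof.** (a) Take the instance of Theorem 3.1 and $n=n_*$. As $T$ is an affine isometry,
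$$\beta_-\delta\le\beta_n\|T^nu_n-T^{n+1}u_n\|\le\|x_n-Tx_n\|+\|x_{n+1}-Tx_{n+1}\|.$$
By Lemma 2.2,
$$\delta^2\le\rho(x_n)^2\lesssim\|x_{n+1}-x_n\|+\|x_{n+2}-x_{n+1}\|+\alpha_n+\alpha_{n+1}.$$
These inequalities prove (a).

(b) Choose large indices $l_1<l_2<\cdots$ with $\omega_{l_i}\le4^{-i}$, and take the instance $(H_i,\Delta_i,T_i,p_i)$ of Theorem 3.1 for $n_*=l_i$. Put $H=\bigoplus H_i$, $\Delta=\bigoplus\Delta_i$ and $p=(2^{-i}p_i)_{i\ge1}$. Let $T$ be the affine isometry that fixes $p$ and whose linear part is the direct sum of those of the $T_i$. Let $K$ be the closed unit ball about $p$, let $\varphi$ be the indicator function of $\Delta$, and let $x_1=0$.

The $i$th component of $x_n$ is $2^{-i}$ times the $n$th iterate of the $i$th instance. Thus $\rho(x_{l_i})\ge2^{-i}\delta\ge2^i\delta\,\omega_{l_i}$. ∎

We next show that a uniform rate holds for (S), and that averaging the powers preserves it.

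**Theorem 3.3.** *Suppose that*

(i) *$(\alpha_n)$ is nonincreasing and $\alpha_n=O(1/n)$;*

(ii) $|r_{n+1}-r_n|+|s_{n+1}-s_n|=O(1/n)$.

*Use choice (S) on a $0$-instance, or choice (M) on a $\Gamma$-instance. Then*
$$\|x_{n+1}-x_n\|\le Cn^{-1/2},\qquad \rho(x_n)\le Cn^{-1/4},$$
*where $C$ depends only on $\mu$, $\nu$, $\Gamma$ and the parameter sequences. If also $\sum\alpha_n=\infty$, then $(x_n)$ converges strongly to $P_\Omega0$.*

**Proof.** Put $G_nx=W_nV_{s_n}U_{r_n}P_K[(1-\alpha_n)x]$ and $d_n=\|x_n-G_nx_n\|$. The mapping $G_n$ is $(1+\varepsilon_n)$-Lipschitzian. Since $\|x_{n+1}-x_n\|=\beta_nd_n$ and $\|x_{n+1}-G_nx_n\|=(1-\beta_n)d_n$,
$$d_{n+1}\le(1+\varepsilon_{n+1})d_n+\|G_{n+1}x_n-G_nx_n\|.\tag{3.13}$$

For (M), the probability vectors that define $W_n$ and $W_{n+1}$ are at $\ell^1$-distance $O(1/n)$. By (2.2),
$$\|W_{n+1}v_n-W_nv_n\|\lesssim D_n/n.$$
For (S) this difference is zero. Changing the four factors of $G_n$ one at a time, and using Lemma 2.1 and (ii), we get
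$$\|G_{n+1}x_n-G_nx_n\|\lesssim\alpha_n-\alpha_{n+1}+D_n/n.\tag{3.14}$$

Summing (2.1) gives $\sum_{n/2\le l\le n}D_l^2\lesssim1$. Hence some $k\in[n/2,n]$ satisfies $d_k\lesssim D_k+\alpha_k\lesssim n^{-1/2}$. Iterating (3.13) from $k$, and using (3.14) and the Cauchy–Schwarz inequality, we obtain
$$d_n\lesssim d_k+\alpha_k+\frac1n\sum_{n/2\le l\le n}D_l\lesssim n^{-1/2}.$$
This proves the first bound. By (2.1), $D_n^2\lesssim d_n+1/n$, and Lemma 2.2 gives the second.

Now let $\sum\alpha_n=\infty$. By Lemma 2.4, applied to $T$, $U_{r_-}$ and $V_{s_-}$, the set $\Omega$ is closed and convex and contains every weak cluster point of $(x_n)$. Take $p=P_\Omega0$. Then $\limsup\langle-p,x_n-p\rangle\le0$. From (2.3) and $\|v_n-p\|\le\|(1-\alpha_n)x_n-p\|$,
$$a_{n+1}\le(1-\alpha_n\beta_n)a_n+\alpha_n\beta_n\big[2(1-\alpha_n)\langle-p,x_n-p\rangle+\alpha_n\big]+O(\varepsilon_n).$$
Lemma 2.5 gives $x_n\to p$. ∎

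## Application

Consider the problem of finding a minimizer of $\varphi$ on $K$ that is also a fixed point of $T$. With $F=0$ and $A=\psi=0$, the scheme (1.2) becomes
$$\begin{cases}y_n=P_K[(1-\alpha_n)x_n],\\ u_n=\arg\min_{u\in K}\big[\varphi(u)+\frac1{2r_n}\|u-y_n\|^2\big],\\ x_{n+1}=(1-\beta_n)x_n+\beta_nW_nu_n.\end{cases}\tag{4.1}$$
Under the hypotheses of Theorem 3.3, choices (S) and (M) give
$$\varphi(u_n)-\min_K\varphi\lesssim n^{-1/2},\qquad \|u_n-Tu_n\|\lesssim n^{-1/4}.$$
The second bound follows from $D_n\lesssim n^{-1/4}$, using (2.2) for (M). For the first, take $y=p$ in (1.1) and use (2.3):
$$2r_n\big(\varphi(u_n)-\varphi(p)\big)\le\|y_n-p\|^2-\|u_n-p\|^2\lesssim|a_n-a_{n+1}|+1/n\lesssim n^{-1/2}.$$

With choice (P), under the hypotheses of Theorem 3.1, the quantity $\|u_n-Tu_n\|$ in (4.1) has no uniform rate. This remains true for finite Lipschitzian objectives. Indeed, $\varphi=\operatorname{dist}(\cdot,\Delta)/r_-$ has the same resolvents on the ball $K$ as the indicator function of $\Delta$, for all $r\ge r_-$.

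**Remark 4.1.** The failure concerns the last iterate. For (P) with $\alpha_n=O(1/n)$, Lemma 2.2 gives $\sum_{k=n}^{2n}\rho(x_k)^2\lesssim1$. So the best iterate in $[n,2n]$ has residual $O(n^{-1/2})$, and only a bounded number of iterates in that range have residual at least $\delta$. Theorem 3.1 shows that one of these can be placed at any prescribed late time. This does not contradict convergence on each individual instance.

**Remark 4.2.** Every nonincreasing sequence $(\alpha_n)$ allowed in Theorem EB meets the requirements on $(\alpha_n)$ in Theorem 3.1, because $\sum\alpha_n^2<\infty$ then forces $n\alpha_n^2\to0$. So does $\alpha_n\equiv0$. Our example uses the projection as well as $T$, so it says nothing about Schu's iteration for $T$ alone. The constant $\delta$ produced by the proof is very small, and we do not claim that the exponent $1/4$ in Theorem 3.3 is optimal.

**Prototypes.** The parameters proposed by Ezeora and Bazuaye (2019) are
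$$\alpha_n=\frac1n,\qquad \beta_n=\frac n{2(n+1)},\qquad r_n=\frac\nu4+\frac\nu{2(n+2)},\qquad s_n=\frac\mu4+\frac\mu{2(n+1)}.$$
They satisfy the hypotheses of both Theorem 3.1 and Theorem 3.3. With them, the worst-case residual is $O(n^{-1/4})$ for (S) and (M), and it stays bounded away from zero for (P). Step $n$ costs $2n$ evaluations of $T$ for (M), against $n$ for (P).
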